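# Eigenvector bounds and expansion theorems for locally definite multiparameter eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to linear dependence the eigenvectors of a locally definite multiparameter eigenvalue problem can be. For definite problems they are orthogonal with respect to a positive operator determinant, but under local definiteness such a determinant need not exist. We construct a replacement by a Gaussian integral. It shows that a normalized eigenbasis has condition number at most $(\rho/\delta)^m$, whatever the sizes of the matrices. Here $m$ is the number of equations, $\rho$ is a norm of the coefficients, and $\delta$ is the distance to the problems that are not locally definite. We deduce a spectral theorem for bounded selfadjoint coefficients with $\delta>0$. We also treat positive Dirichlet Sturm–Liouville systems with Lipschitz weights that remain locally definite under small changes of the weights. If the weight determinant is nonzero almost everywhere, their eigenfunctions form a Riesz basis of $H^1_0$. Neither left nor right definiteness is needed.

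## 1. Introduction

We study the homogeneous *multiparameter eigenvalue problem* (MEP)

$$
A_k(\lambda)u_k=0,\qquad A_k(\lambda)=\sum_{\ell=0}^m\lambda_\ell A_{k\ell},\qquad k=1,\dots,m, \tag{1.1}
$$

with Hermitian matrices $A_{k\ell}\in\mathbb C^{n_k\times n_k}$. If $\lambda\neq0$ and nonzero vectors $u_k$ solve (1.1), then $\lambda$ is an eigenvalue and $u_1\otimes\dots\otimes u_m$ is an eigenvector. Write $A_{k\ell}^\dagger$ for $A_{k\ell}$ acting on the $k$-th factor of $\bigotimes_k\mathbb C^{n_k}$. Operators from different rows commute, so the operator determinant

$$
\Delta(\mu)=\sum_{\ell=0}^m\mu_\ell\Delta_\ell=\det\begin{pmatrix}\mu_0&\cdots&\mu_m\\ A_{10}^\dagger&\cdots&A_{1m}^\dagger\\ \vdots&&\vdots\\ A_{m0}^\dagger&\cdots&A_{mm}^\dagger\end{pmatrix}
$$

is well defined. The MEP is *definite* if $\Delta(\mu)$ is positive definite for some real $\mu$, which includes the right and left definite problems. It is *locally definite* if the real $m\times(m+1)$ matrix

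$$
W(u)=\big[u_k^{\mathsf H}A_{k\ell}u_k\big]_{k,\ell}
$$

has rank $m$ for all tuples $u=(u_1,\dots,u_m)$ of unit vectors. This condition is weaker, as a three-parameter example of Volkmer shows [14, Chapter 1.5].

For a locally definite MEP, the eigenvalues are labeled by multiindices [14], and the eigenvectors span the tensor product [2, Chapter 10]. Eisenmann [7] turned the labeling into a Newton method, which computes each eigenvector independently of all others and never orthogonalizes. This raises a question. *Can eigenvectors of different multiindices become nearly linearly dependent when the matrices grow, although the problem stays uniformly locally definite?* For uniformly definite problems they cannot, since they are orthogonal with respect to $\Delta(\mu)$. For a problem that is not definite, every real $\Delta(\mu)$ has an isotropic vector, and this argument is lost.

The same obstacle limits the theory in infinite dimensions. The expansion theorems known to us assume a positive operator determinant [4, 10, 14], or at least an ellipticity condition on its cofactors [5, 8]. We have found neither a size-independent bound nor an expansion theorem under local definiteness alone.

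We show that the answer to the question is no. Put

$$
\delta=\min_u\sigma_{\min}(W(u)),\qquad \rho=\big\|[A_{k\ell}^\dagger]_{k,\ell}\big\|, \tag{1.2}
$$

so that $\rho^2\le\sum_{k,\ell}\|A_{k\ell}\|^2$. Let $X$ be a matrix of eigenvectors, normalized as in Section 2, and let $g$ be a standard Gaussian vector in $\mathbb R^{m+1}$. In Section 4 we prove

$$
XX^{\mathsf H}=(2\pi)^{-m/2}\int_{\mathbb R^m}\mathbb E\big[e^{is_1A_1(g)}\otimes\dots\otimes e^{is_mA_m(g)}\big]\,ds
$$

and

$$
\delta^m\rho^{-2m}I\preceq XX^{\mathsf H}\preceq\delta^{-m}I .
$$

The upper bound is attained for every ratio $\delta/\rho$. The integral also makes sense for operators, and $(XX^{\mathsf H})^{-1}$ takes the place of the missing positive determinant. This gives a spectral theorem for bounded operators with $\delta>0$ in Section 4.2. An additional energy estimate gives the Riesz basis theorem of Section 4.3 for the Sturm–Liouville problems described in Section 3. Section 5 contains examples, including a Sturm–Liouville problem that is covered by our theorem but is neither definite nor elliptic.

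Several ingredients come from elsewhere. The functions $F_{\mathbf i}$ in our proof are those to which Newton's method is applied in [7]. The upper bound is a relative of Wegner's estimate for random operators [15], where shifting Gaussian variables into the complex plane is a familiar device [6]. The bound on matrix exponentials at complex arguments is the one behind the Weyl calculus [1], and the energy estimate is of the type introduced by Kato [11]. The closest formula that we know is the residue formula of Graf and Townsend [9], which represents sums of outer products of eigenvectors by complex contour integrals and requires no definiteness. Our integral is instead a density of a positive operator-valued measure, and its integrand obeys a bound independent of the matrix sizes.

## 2. Locally definite multiparameter eigenvalue problems

Throughout, the MEP (1.1) is locally definite, that is, $\delta>0$. We write $|\cdot|$ for the Euclidean norm of parameter and coefficient vectors, $\|\cdot\|$ for Hilbert space and operator norms, and $\preceq$ for the Loewner order. The number $\delta$ is the distance to the problems that are not locally definite in the norm $\max_u\|W(u)\|$. Indeed, smaller perturbations preserve the rank, and a perturbation of size $\delta$ by multiples of the identity destroys it.

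For a tuple $u$ of unit vectors and $x=u_1\otimes\dots\otimes u_m$, let $c(u)=(x^{\mathsf H}\Delta_\ell x)_{\ell=0}^m$. This vector of signed maximal minors spans the kernel of $W(u)$. Its length is the product of the singular values of $W(u)$. Since $W(u)$ is a compression of $[A^\dagger_{k\ell}]$, we have

$$
\delta^m\le|c(u)|\le\rho^m. \tag{2.1}
$$

Every eigenvalue is a multiple of some $c(u)$ and can therefore be scaled to lie on the real unit sphere $\mathbb S^m$. Let $\mathcal P^+$ be the set of all $c(u)/|c(u)|$, and let $\mathcal P^-=-\mathcal P^+$.

For real $\lambda$, let $\varepsilon_{k,i}(\lambda)$ be the $i$-th largest eigenvalue of $A_k(\lambda)$. For $\mathbf i=(i_1,\dots,i_m)$ with $1\le i_k\le n_k$, set

$$
F_{\mathbf i}(\lambda)=(\varepsilon_{1,i_1}(\lambda),\dots,\varepsilon_{m,i_m}(\lambda)).
$$

An eigenvalue $\lambda$ has *multiindex* $\mathbf i$ if $F_{\mathbf i}(\lambda)=0$. We use two results of Volkmer.

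**Theorem 2.1** ([14, Lemma 1.2.1 and Theorem 1.4.1]). *The sets $\mathcal P^+$ and $\mathcal P^-$ are disjoint. For every multiindex, each of them contains exactly one eigenvalue of that multiindex.*

**Lemma 2.2** ([14, Theorem 1.4.3]). *An MEP is locally definite if and only if for every $\sigma\in\{-1,1\}^m$ there is an $\alpha\in\mathbb R^{m+1}$ such that all $\sigma_kA_k(\alpha)$ are positive definite.*

Let $\lambda^{\mathbf i}$ be the eigenvalue of multiindex $\mathbf i$ in $\mathcal P^+$, and let $\Lambda_\ell=\operatorname{Diag}(\lambda_\ell^{\mathbf i})_{\mathbf i}$.

**Definition 2.3.** A *normalized eigenbasis* is a square matrix $X$ whose $\mathbf i$-th column $x_{\mathbf i}$ is a decomposable eigenvector for $\lambda^{\mathbf i}$, and which satisfies

$$
X^{\mathsf H}\Delta_\ell X=\Lambda_\ell,\qquad \ell=0,\dots,m. \tag{2.2}
$$

The diagonal of (2.2) says that $x_{\mathbf i}=|c(u)|^{-1/2}u_1\otimes\dots\otimes u_m$ with unit vectors $u_k$. We call the MEP *simple* if every $A_k(\lambda)$ has a one-dimensional kernel at every eigenvalue $\lambda$. For simple problems the remaining conditions in (2.2) hold automatically, as the next proof shows.

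**Lemma 2.4.** *Every locally definite MEP is a limit of simple ones whose normalized eigenbases converge to a normalized eigenbasis of the given MEP. Every normalized eigenbasis $X$ is invertible. The matrix $G=XX^{\mathsf H}$ does not depend on its choice, and*

$$
G^{-1}=\sum_{\ell=0}^m\Delta_\ell\,G\,\Delta_\ell. \tag{2.3}
$$

*Proof.* Let $x=\bigotimes u_k$ and $y=\bigotimes v_k$ belong to linearly independent real eigenvalues. Both eigenvalues lie in the kernel of $[v_k^{\mathsf H}A_{k\ell}u_k]_{k,\ell}$. All maximal minors of this matrix thus vanish, that is, $y^{\mathsf H}\Delta_\ell x=0$ for all $\ell$. For a simple problem the $\lambda^{\mathbf i}$ are distinct, hence pairwise independent, and (2.2) follows after scaling.

Among Hermitian matrices, the singular ones have codimension one, and those of corank at least two have codimension four. Fix $\lambda\in\mathbb S^m$. The coefficient tuples for which all $A_k(\lambda)$ are singular and one has corank at least two form a semialgebraic set of codimension at least $m+3$. The union over $\lambda$ has codimension at least three, so simple problems are dense among the locally definite ones. Along an approximating sequence the normalized eigenbases are bounded by (2.1). By continuity of $c$ and $F_{\mathbf i}$, every limit point is a normalized eigenbasis.

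From (2.2) and $\sum_\ell\Lambda_\ell^2=I$ we get

$$
X^{\mathsf H}\Big(\sum_\ell\Delta_\ell G\Delta_\ell\Big)X=I .
$$

This proves invertibility and (2.3). Finally, an eigenvalue $\lambda\in\mathcal P^+$ has $\prod_k\dim\ker A_k(\lambda)$ multiindices. The corresponding columns therefore form a basis of $\bigotimes_k\ker A_k(\lambda)$, which is orthonormal with respect to $\Delta(\lambda)$. The sum of their outer products is the same for all such bases. ∎

## 3. Multiparameter Sturm–Liouville problems

Let $m\ge2$, let $I_1,\dots,I_m$ be bounded open intervals, and let $\Omega=I_1\times\dots\times I_m$. Consider

$$
T_ku_k:=-(p_ku_k')'+q_ku_k=\sum_{\ell=1}^m\lambda_\ell\,a_{k\ell}\,u_k\quad\text{on }I_k,\qquad k=1,\dots,m, \tag{3.1}
$$

with Dirichlet boundary conditions. We make the following *standing assumptions*:

- the functions $p_k,q_k$ are real, measurable and bounded, and $\inf p_k>0$;
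- the operators $T_k$ are positive definite;
- the weights $a_k=(a_{k1},\dots,a_{km})^{\mathsf T}$ are real and Lipschitz continuous.

The homogeneous form of (3.1) has $A_{k0}=-T_k$ and $A_{k\ell}=a_{k\ell}$. The matrix $W(u)$ is defined for $L^2$-normalized $u_k\in H_0^1(I_k)$, and $\Delta_0$ is multiplication by $\det[a_{k\ell}(t_k)]$.

Our definiteness hypothesis involves only the signs of combinations of the weights.

**(S)** For every nonconstant $\sigma\in\{-1,1\}^m$ there is an $\alpha_\sigma\in\mathbb R^m$ such that $\sigma_k\,\alpha_\sigma^{\mathsf T}a_k>0$ on $\overline{I_k}$ for all $k$.

**Proposition 3.1.** *Under the standing assumptions, (S) holds if and only if (3.1) is locally definite and remains so when any sufficiently small constants are added to the $a_{k\ell}$.*

*Proof.* Assume (S), and let $s^{\mathsf T}W(u)=0$ with $s\ne0$. The column $\ell=0$ shows that $s$ has entries of both signs. Choose $\sigma$ with $\sigma_ks_k\ge0$ for all $k$. Then $s^{\mathsf T}W(u)\binom{0}{\alpha_\sigma}>0$, a contradiction. So the problem is locally definite, and (S) persists under small perturbations.

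Now let (S) fail for $\sigma$. By the separation theorem, $\sum_ks_kv_k=0$ for some $s\ne0$ with $\sigma_ks_k\ge0$ and some $v_k\in\operatorname{conv}a_k(\overline{I_k})$. Each $v_k$ is a limit of averages $\int a_k|u_k|^2$. After changing $s$ slightly and adding arbitrarily small constants to the weights, we have $\sigma_ks_k>0$ and $\sum_ks_k\int a_k|u_k|^2=0$ for some $u$.

Replacing $u_k$ by $e^{i\omega_kt}u_k$ preserves this equation, while $\langle u_k,T_ku_k\rangle$ tends continuously to infinity with $\omega_k$. Since $s$ has both signs, we can also achieve $\sum_ks_k\langle u_k,T_ku_k\rangle=0$. Then $s^{\mathsf T}W(u)=0$. ∎

In particular, (S) holds for uniformly right definite and uniformly left definite problems. Section 5.2 shows that it is more general.

## 4. A Gaussian integral formula

Let $g$ be a standard Gaussian vector in $\mathbb R^{m+1}$. For $s\in\mathbb R^m$ we define

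$$
\Phi(s)=\mathbb E\Big[\bigotimes_{k=1}^me^{is_kA_k(g)}\Big]=\mathbb E\,e^{iH_s(g)},\qquad H_s(\lambda)=\sum_{k=1}^ms_kA_k^\dagger(\lambda).
$$

We first show that $\Phi$ decays at a rate determined by $\delta$ alone. This requires a quantitative form of Lemma 2.2.

**Lemma 4.1.** *For every $s\in\mathbb R^m$ there is a unit vector $\alpha\in\mathbb R^{m+1}$ with $H_s(\alpha)\succeq\delta|s|I$.*

*Proof.* Let $s\neq0$, and let $p$ be the point closest to the origin in the convex hull $K$ of all vectors $W(u)^{\mathsf T}s$. Suppose that $|p|<\delta|s|$. Then $E=-sp^{\mathsf T}/|s|^2$ has norm less than $\delta$, so the MEP with coefficients $A_{k\ell}+E_{k\ell}I$ is locally definite. Apply Lemma 2.2 to it with $\sigma_ks_k\ge0$. We obtain a vector $\beta$ with

$$
0<s^{\mathsf T}(W(u)+E)\beta=(W(u)^{\mathsf T}s-p)^{\mathsf T}\beta\quad\text{for all }u,
$$

which contradicts $p\in K$.

Hence $|p|\ge\delta|s|$, and $\alpha=p/|p|$ satisfies $s^{\mathsf T}W(u)\alpha\ge\delta|s|$ for all $u$. The operator $H_s(\alpha)$ has an orthonormal basis of decomposable eigenvectors, so its smallest eigenvalue is $\min_us^{\mathsf T}W(u)\alpha$. ∎

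If $f$ is an entire matrix function of exponential type and $\beta$ is real, Cauchy's theorem gives

$$
\mathbb E f(g)=e^{|\beta|^2/2}\,\mathbb E\big[e^{-i\beta^{\mathsf T}g}f(g+i\beta)\big]. \tag{4.1}
$$

**Lemma 4.2.** *For all $s\in\mathbb R^m$ we have $\|\Phi(s)\|\le e^{-\delta^2|s|^2/2}$.*

*Proof.* Let $\beta=\delta|s|\alpha$ with $\alpha$ from Lemma 4.1. The Hermitian part of $iH_s(g+i\beta)$ is $-H_s(\beta)\preceq-\delta^2|s|^2I$. Hence $\|e^{iH_s(g+i\beta)}\|\le e^{-\delta^2|s|^2}$, and (4.1) gives the claim. ∎

We can now identify the matrix $G$ of Lemma 2.4. The idea is to compute the density at the origin of the joint spectral measure of $A_1^\dagger(g),\dots,A_m^\dagger(g)$ in two ways.

**Theorem 4.3.** *Every normalized eigenbasis $X$ of a locally definite MEP satisfies*

$$
G=XX^{\mathsf H}=(2\pi)^{-m/2}\int_{\mathbb R^m}\Phi(s)\,ds. \tag{4.2}
$$

*Proof.* By Lemma 4.2 and dominated convergence, the right-hand side depends continuously on the coefficients. By Lemma 2.4, we may therefore assume that the MEP is simple.

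For Borel sets $B\subset\mathbb R^m$ put

$$
N(B)=\mathbb E\,\mathbf 1_B\big(A_1^\dagger(g),\dots,A_m^\dagger(g)\big),
$$

using the joint functional calculus of commuting Hermitian matrices. The Fourier transform of this matrix-valued measure is $\Phi$, which is integrable. So $N$ has a continuous density. If $B_r$ is the ball of radius $r$ about the origin, then

$$
\lim_{r\to0}\frac{N(B_r)}{\operatorname{vol}B_r}=(2\pi)^{-m}\int_{\mathbb R^m}\Phi(s)\,ds. \tag{4.3}
$$

For the second computation, choose orthonormal eigenbases of the $A_k(\theta)$ for $\theta\in\mathbb S^m$. Let $\Pi_{\mathbf i}(\theta)$ be the projector onto the tensor product of the $i_k$-th eigenvectors, and define

$$
M(r)=\frac1{\operatorname{vol}B_r}\int_{\mathbb S^m}\sum_{\mathbf i}\mathbf 1_{\{|F_{\mathbf i}(\theta)|\le r\}}\,\Pi_{\mathbf i}(\theta)\,d\theta .
$$

The integrand is a spectral projector of $\sum_kA_k^\dagger(\theta)^2$, so it does not depend on the choices. Polar coordinates $g=R\theta$ and the positive homogeneity of $F_{\mathbf i}$ give

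$$
\frac{N(B_r)}{\operatorname{vol}B_r}=(2\pi)^{-(m+1)/2}\int_0^\infty e^{-R^2/2}M(r/R)\,dR. \tag{4.4}
$$

The zeros of the functions $F_{\mathbf i}$ on $\mathbb S^m$ are the points $\pm\lambda^{\mathbf j}$, and each of these is a zero of exactly one $F_{\mathbf i}$. Near such a zero, $F_{\mathbf i}$ and $\Pi_{\mathbf i}$ are smooth. By first-order perturbation theory, the derivative of $F_{\mathbf i}$ at the zero is $W(u)$, where $u$ consists of the unit eigenvectors.

The kernel of $W(u)$ is normal to the sphere at this point. Hence $F_{\mathbf i}|_{\mathbb S^m}$ is a local diffeomorphism whose Jacobian determinant has modulus $|c(u)|$. By a change of variables, the zero contributes $\Pi_{\mathbf i}/|c(u)|=x_{\mathbf j}x_{\mathbf j}^{\mathsf H}$ to the limit of $M(r)$. It follows that $M(r)\to2G$ as $r\to0$.

Since also $\|M(r)\|\le\operatorname{vol}\mathbb S^m/\operatorname{vol}B_r$, the function $M$ is bounded. By dominated convergence, (4.4) tends to $(2\pi)^{-m/2}G$. Comparison with (4.3) proves (4.2). ∎

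### 4.1. Conditioning of the eigenvectors

The formula bounds $G$ from above, and the identity (2.3) converts this into a bound from below.

**Theorem 4.4.** *Let the MEP (1.1) be locally definite, and let $X$ be a normalized eigenbasis. Then*

$$
\delta^m\rho^{-2m}I\preceq XX^{\mathsf H}\preceq\delta^{-m}I,\qquad\text{and hence}\qquad \|X\|\,\|X^{-1}\|\le(\rho/\delta)^m .
$$

*The matrix $U$ obtained by scaling the columns of $X$ to unit length has all its singular values in $[(\delta/\rho)^m,(\rho/\delta)^{m/2}]$.*

*Proof.* Theorem 4.3 and Lemma 4.2 give

$$
\|G\|\le(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\delta^2|s|^2/2}\,ds=\delta^{-m}.
$$

By (2.3), we have $G^{-1}\preceq\delta^{-m}\sum_\ell\Delta_\ell^2$. It remains to show that $\sum_\ell\Delta_\ell^2\preceq\rho^{2m}I$.

The map $e_k\otimes z\mapsto\sum_\ell e_\ell\otimes A_{k\ell}^\dagger z$ has norm $\rho$. Apply it once in each of the first $m$ slots of

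$$
(m!)^{-1/2}\sum_\pi\operatorname{sign}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(m)}\otimes z,
$$

which is a vector of norm $\|z\|$. In the result, the coefficient of $e_{\ell_1}\otimes\dots\otimes e_{\ell_m}$ is $(m!)^{-1/2}$ times the operator determinant with columns $\ell_1,\dots,\ell_m$, applied to $z$. This determinant is zero if an index is repeated, and is $\pm\Delta_\ell$ if the indices are distinct and omit $\ell$. Thus $\sum_\ell\|\Delta_\ell z\|^2\le\rho^{2m}\|z\|^2$.

The statement about $U$ follows from (2.1). ∎

For a right definite problem with all $A_{k0}=0$, we have $G=\Delta_0^{-1}$, and the upper bound reads $\Delta_0\succeq\delta^mI$. Positivity of $\Delta_0$ and lower bounds for it are a classical subject [2, 3, 13], and we claim no priority for this special case.

### 4.2. Bounded operators

Now let the $A_{k\ell}$ be bounded selfadjoint operators on separable Hilbert spaces. Define $\delta$ and $\rho$ by (1.2), with an infimum in place of the minimum. The classical spectral theorem [10] concerns the operators $\Delta(\mu)^{-1}\Delta_\ell$ for a uniformly positive $\Delta(\mu)$. The next result uses $G$ in place of $\Delta(\mu)^{-1}$.

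**Theorem 4.5.** *Let $\delta>0$. Then (4.2), as a strong integral, defines an operator $G$ on the Hilbert tensor product with $\delta^m\rho^{-2m}I\preceq G\preceq\delta^{-m}I$. The operators $\Gamma_\ell=G\Delta_\ell$ commute, are selfadjoint in the equivalent inner product $\langle\cdot,G^{-1}\cdot\rangle$, and satisfy*

$$
\sum_{\ell=0}^m\Gamma_\ell^2=I,\qquad \sum_{\ell=0}^mA_{k\ell}^\dagger\Gamma_\ell=0\quad(k=1,\dots,m). \tag{4.5}
$$

*If $\Sigma\subset\mathbb S^m$ is their joint spectrum, then $\Sigma\cup(-\Sigma)$ is the set of $\lambda\in\mathbb S^m$ for which no $A_k(\lambda)$ is boundedly invertible.*

*Proof.* Compress each equation to an increasing sequence of finite-dimensional subspaces with dense union. Let $P_n$ project onto their tensor product. The compressed problems have $\delta_n\ge\delta$ and $\rho_n\le\rho$. Extend their matrices $\Phi_n(s)$, $G_n$ and $\Delta_{\ell,n}$ by zero.

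Then $\Phi_n(s)\to\Phi(s)$ and $\Delta_{\ell,n}\to\Delta_\ell$ strongly. Lemma 4.2 and dominated convergence give $G_n\to G$ strongly, and the bounds of Theorem 4.4 pass to the limit.

By (2.2), $G_n\Delta_{\ell,n}=X_n\Lambda_\ell X_n^{-1}$ on the range of $P_n$. These operators commute and satisfy the compressed version of (4.5). Strong limits of bounded sequences respect products, so the $\Gamma_\ell$ commute and satisfy (4.5). They are selfadjoint in the new inner product because $G^{-1}\Gamma_\ell=\Delta_\ell$.

If $\lambda\in\Sigma$, there are unit vectors $z_n$ with $(\Gamma_\ell-\lambda_\ell)z_n\to0$ for all $\ell$. By (4.5), $A_k^\dagger(\lambda)z_n\to0$, so no $A_k(\lambda)$ is boundedly invertible.

Conversely, if none is, there are decomposable unit vectors $z_n$ with $A_k^\dagger(\lambda)z_n\to0$ for all $k$. By Cramer's rule, $\lambda_j\Delta_\ell-\lambda_\ell\Delta_j$ is a sum of bounded operators multiplied on the right by the $A_k^\dagger(\lambda)$. Hence $(\lambda_j\Gamma_\ell-\lambda_\ell\Gamma_j)z_n\to0$ for all $j,\ell$. The function $\xi\mapsto\sum_{j,\ell}(\lambda_j\xi_\ell-\lambda_\ell\xi_j)^2$ therefore has a zero in $\Sigma$, and this zero is $\pm\lambda$. ∎

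### 4.3. Riesz bases for Sturm–Liouville problems

We return to (3.1) under the standing assumptions and (S). Theorem 4.4 gives no uniform bound here, because $\rho$ grows under refinement of a discretization. We estimate the integral (4.2) in the energy norm instead.

Let $T=\sum_kT_k^\dagger$. Then $\|z\|_1=\|T^{1/2}z\|$ is an equivalent norm on $H^1_0(\Omega)$, with dual norm $\|f\|_{-1}=\|T^{-1/2}f\|$. Let $S_k^n$ be the span of the first $n$ eigenfunctions of $T_k$. Let $P_{k,n}$ and $P_n$ be the $L^2$-projectors onto $S_k^n$ and $S^n=\bigotimes_kS_k^n$. The *$n$-th Galerkin problem* is the compression of the homogeneous form of (3.1) to the spaces $S_k^n$. It is locally definite by Proposition 3.1. Below, $C$ denotes constants independent of $n$.

**Lemma 4.6.** *Fix $k$ and a nonconstant $\sigma$. For $\xi\in\mathbb R^m$ let $f=(i\xi-\sigma_k\alpha_\sigma)^{\mathsf T}a_k$, and define on $S_k^n$*

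$$
U(r)=\exp\big(r\,T_k^{-1/2}P_{k,n}\,f\,T_k^{-1/2}\big),\qquad r\ge0 .
$$

*Then $\|U(r)\|\le1$ and*

$$
\int_0^\infty U(r)^{\mathsf H}U(r)\,dr\preceq C(1+|\xi|^2)\,T_k .
$$

*The same holds with $U(r)^{\mathsf H}$ in place of $U(r)$.*

*Proof.* By (S), $\operatorname{Re}f\le-b$ for a constant $b>0$, so $U(r)$ is a contraction. For $z\in S_k^n$ put $w(r)=T_k^{-1/2}U(r)T_k^{-1/2}z$. Then $T_k\dot w=P_{k,n}(fw)$ and $T_kw(0)=z$. We have to bound the integral of

$$
e(r)=\langle w,T_kw\rangle=\|U(r)T_k^{-1/2}z\|^2 .
$$

First, $\dot e=2\operatorname{Re}\langle w,fw\rangle\le-2b\|w\|^2$. Hence

$$
\int_0^\infty\|w\|^2\,dr\le \frac{e(0)}{2b}\le C\|z\|^2. \tag{4.6}
$$

Second, $T_kw\in S_k^n$ and $fw\in H_0^1(I_k)$. Integration by parts gives

$$
\frac{d}{dr}\|T_kw\|^2=2\operatorname{Re}\langle T_kw,fw\rangle=2\operatorname{Re}\int_{I_k}\big(fp_k|w'|^2+f'p_k\overline{w'}w+fq_k|w|^2\big)\,dt .
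$$

Since $|f|+|f'|\le C(1+|\xi|)$, Young's inequality bounds the right-hand side by $-b\,e+C(1+|\xi|^2)\|w\|^2$. Integrating in $r$ and using (4.6), we obtain

$$
b\int_0^\infty e\,dr\le C(1+|\xi|^2)\|z\|^2 .
$$

This is the claim. Taking adjoints replaces $\xi$ by $-\xi$. ∎

**Theorem 4.7.** *Under the standing assumptions and (S), there is a constant $C$ such that, for all $n$, every normalized eigenbasis $X_n$ of the $n$-th Galerkin problem satisfies*

$$
C^{-1}|y|\le\|X_ny\|_1\le C|y|\quad\text{for all coefficient vectors }y. \tag{4.7}
$$

*Proof.* All operators in this proof act on $S^n$ or on its factors. Let $G=X_nX_n^{\mathsf H}$ and $D=\bigotimes_kT_k^{1/2}$. Multiply the $k$-th pencil on both sides by $T_k^{-1/2}$. It becomes

$$
-\lambda_0I+V_k(\lambda'),\qquad V_k(\lambda')=T_k^{-1/2}P_{k,n}(\lambda'^{\mathsf T}a_k)T_k^{-1/2},
$$

where $\lambda'=(\lambda_1,\dots,\lambda_m)$. This congruence preserves local definiteness, the eigenvalues, their multiindices and $\mathcal P^+$. It replaces $\Delta_\ell$ by $D^{-1}\Delta_\ell D^{-1}$, so $DX_n$ is a normalized eigenbasis of the new problem. Apply Theorem 4.3 with $g=(g_0,g')$ and evaluate the expectation in $g_0$. This yields

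$$
DGD=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-(s_1+\dots+s_m)^2/2}\;\mathbb E\Big[\bigotimes_ke^{is_kV_k(g')}\Big]ds. \tag{4.8}
$$

Fix $j$ and $z\in S^n$, and put $\tilde z=\prod_{k\ne j}(T_k^\dagger)^{-1/2}z$. We claim that

$$
\langle\tilde z,DGD\tilde z\rangle\le C\|z\|^2. \tag{4.9}
$$

Split the integral (4.8) into orthants. On the two orthants of constant sign, the Gaussian factor is integrable and the expectation has norm at most one. They contribute at most $C\|\tilde z\|^2\le C\|z\|^2$.

On an orthant of nonconstant sign $\sigma$, write $s_k=\sigma_kr_k$ and use (4.1) with $\beta=\alpha_\sigma$. The $k$-th tensor factor becomes the contraction $U_k(r_k)$ of Lemma 4.6, with $\xi=\sigma_kg'$. Let $Z=\prod_{k\ne j}U_k^\dagger(r_k/2)$. The full tensor product equals $Z\,U_j^\dagger(r_j)\,Z$, and hence

$$
\Big|\Big\langle\tilde z,\bigotimes_kU_k(r_k)\,\tilde z\Big\rangle\Big|\le\|Z^{\mathsf H}\tilde z\|\,\|Z\tilde z\| .
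$$

The right-hand side does not depend on $r_j$, and the integral of the Gaussian factor over $r_j$ is at most $\sqrt{2\pi}$. Taking the tensor product of the inequalities in Lemma 4.6 gives

$$
\int\|Z\tilde z\|^2\prod_{k\ne j}dr_k\le C(1+|g'|^2)^{m-1}\Big\langle\tilde z,\prod_{k\ne j}T_k^\dagger\,\tilde z\Big\rangle=C(1+|g'|^2)^{m-1}\|z\|^2,
$$

and likewise for $Z^{\mathsf H}$. The Cauchy–Schwarz inequality and the finiteness of Gaussian moments prove (4.9).

Since $D\tilde z=(T_j^\dagger)^{1/2}z$, inequality (4.9) is equivalent to $T_j^\dagger\preceq CG^{-1}$. Summing over $j$ gives $T\preceq CG^{-1}$, that is, $G\preceq CT^{-1}$.

For the reverse inequality, note that $\Delta_0$ is uniformly bounded. Each other $\Delta_\ell$ is a sum of $m!$ tensor products in which one factor is some $\pm T_k$ and the remaining factors are uniformly bounded and Hermitian. Therefore $\|T^{-1/2}\Delta_\ell T^{-1/2}\|\le C$ for all $\ell$, and (2.3) gives

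$$
G^{-1}\preceq C\sum_\ell\Delta_\ell T^{-1}\Delta_\ell\preceq CT .
$$

As $X_n^{\mathsf H}G^{-1}X_n=I$, the two bounds prove (4.7). ∎

The uniform bound allows us to pass to the differential problem. Recall that a *Riesz basis* is a complete sequence that satisfies (4.7) for all finitely supported coefficient vectors.

**Theorem 4.8.** *Let (3.1) satisfy the standing assumptions and (S), and let $\det[a_{k\ell}(t_k)]\ne0$ almost everywhere in $\Omega$. Take one eigenfunction $x_j=u_1\otimes\dots\otimes u_m$ with $\|x_j\|_1=1$ for each eigenvalue of (3.1). Then the $x_j$ form a Riesz basis of $H_0^1(\Omega)$. Every $z\in H^1_0(\Omega)$ has the unconditionally convergent expansion*

$$
z=\sum_j\frac{\langle x_j,\Delta_0z\rangle}{\langle x_j,\Delta_0x_j\rangle}\,x_j .
$$

*Proof.* Let $x_j^n$ be the columns of $X_n$, and let $(\nu_j^n,\eta_j^n)\in\mathbb S^m$ be their eigenvalues, ordered so that $|\nu_1^n|\ge|\nu_2^n|\ge\cdots$. The eigenvalue equations read

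$$
\nu_j^n\,T_k^\dagger x_j^n=P_n\big((\eta_j^n)^{\mathsf T}a_k\big)x_j^n. \tag{4.10}
$$

By (4.7), they imply $|\nu_j^n|\,\|Tx_j^n\|\le C$. For $\epsilon>0$, the columns with $|\nu_j^n|\ge\epsilon$ thus lie in a fixed compact subset of $H_0^1(\Omega)$. For each $n$ they are uniformly separated by (4.7), so their number is at most some $N(\epsilon)$ independent of $n$.

Pass to a subsequence along which $(\nu_j^n,\eta_j^n)\to(\nu_j,\eta_j)$ for every $j$. Let $J=\{j:\nu_j\ne0\}$. Along a further subsequence, $x_j^n\to x_j$ in $H_0^1(\Omega)$ for every $j\in J$. These limits are nonzero and decomposable. By (4.10) and closedness of the $T_k^\dagger$, they are eigenfunctions of (3.1) for the eigenvalues $\eta_j/\nu_j$. They inherit (4.7) for finite sums, and by (2.2) they satisfy $\langle x_i,\Delta_0x_j\rangle=\nu_j$ for $i=j$ and $\langle x_i,\Delta_0x_j\rangle=0$ otherwise.

To prove completeness, let $f\in H^{-1}(\Omega)$ annihilate all $x_j$ with $j\in J$. The dual form of (4.7) is

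$$
C^{-1}\|P_nh\|_{-1}\le\Big(\sum_j|\langle x_j^n,h\rangle|^2\Big)^{1/2}\le C\|h\|_{-1},\qquad h\in H^{-1}(\Omega). \tag{4.11}
$$

The operator $\Delta_0$ is bounded, selfadjoint and injective on $L^2(\Omega)$, so its range is dense. Given $\gamma>0$, we can therefore choose $w$ in some $S^{n_0}$ with $\|f-\Delta_0w\|_{-1}\le\gamma$. For $n\ge n_0$ write $w=X_ny$. Then $|y|\le C\|w\|_1$, and $\langle x_j^n,\Delta_0w\rangle=\nu_j^ny_j$ by (2.2). Hence

$$
\Big(\sum_{j:\,|\nu_j^n|<\epsilon}|\langle x_j^n,f\rangle|^2\Big)^{1/2}\le C\gamma+C\epsilon\|w\|_1 .
$$

The remaining indices are at most $N(\epsilon)$, and for large $n$ they belong to $J$. Their terms tend to $|\langle x_j,f\rangle|^2=0$. So (4.11) yields $\|f\|_{-1}\le C\gamma+C\epsilon\|w\|_1$. Letting first $\epsilon$ and then $\gamma$ tend to zero gives $f=0$.

Thus $(x_j)_{j\in J}$ is a Riesz basis. It remains one after normalization, and the orthogonality relations give the stated coefficients.

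Finally, all eigenvalues of (3.1) are real by local definiteness. Each has only one eigenfunction up to scaling, because of the Dirichlet conditions. Suppose an eigenfunction $x$ belonged to an eigenvalue missing from our list. The orthogonality argument in Lemma 2.4 would give $\langle x_j,\Delta_0x\rangle=0$ for all $j\in J$. Then $\Delta_0x=0$ and $x=0$, which is impossible. ∎

## 5. Examples

### 5.1. Sharpness of the bounds

Let $0<\epsilon\le1$ and $A_{kk}=\operatorname{Diag}(1,\epsilon)$, with all other coefficients zero. Then $\delta=\epsilon$, $\rho=1$ and $G=\Delta_0^{-1}$ has norm $\epsilon^{-m}$. The upper bound in Theorem 4.4 is therefore attained for every value of $\delta/\rho$.

Now change $A_{k0}$ to

$$
A_{k0}=m^{-1/2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

We still have $\delta=\epsilon$, while $1\le\rho\le2$. The unit eigenvectors are the tensor products of the vectors $(\sqrt\epsilon,\pm1)^{\mathsf T}/\sqrt{1+\epsilon}$. Consequently,

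$$
\sigma_{\min}(U)=\Big(\frac{2\epsilon}{1+\epsilon}\Big)^{m/2}\le\Big(\frac{4\delta}{\rho}\Big)^{m/2}.
$$

The exponent $m$ in the bound $\sigma_{\min}(U)\ge(\delta/\rho)^m$ thus cannot be replaced by one below $m/2$.

### 5.2. A Sturm–Liouville problem that is not definite

For $m=3$, condition (S) holds whenever $a_{kk}>0$ and $a_{k\ell}<0$ for $k\ne\ell$ on the closed intervals, whatever the sizes of the weights. The vectors $\pm e_\ell$ realize all six nonconstant sign patterns.

The following instance adapts the matrix example in [14, Chapter 1.5]. Let $I_k=(0,4)$ and $T_k=-d^2/dt^2$. Let $h_1,h_2,h_3$ be the Lagrange polynomials for the nodes $1,2,3$, and set

$$
a_{kk}=1+4h_k^2,\qquad a_{k\ell}=-(1+4h_\ell^2)\quad(k\ne\ell).
$$

The weight determinant is a polynomial with values $108$ at $(1,2,3)$ and $-20$ at $(1,1,1)$. So Theorem 4.8 applies.

Suppose that the problem were definite with respect to $\mu=(\mu_0,\mu')$. With $v_k=\int a_k|u_k|^2$ and indices taken cyclically, this means

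$$
\mu_0\det(v_1,v_2,v_3)+\sum_{k=1}^3\langle u_k,T_ku_k\rangle\;\mu'^{\mathsf T}(v_{k+1}\times v_{k+2})>0\quad\text{for all }u.
$$

Multiplying $u_k$ by $e^{i\omega t}$ with $\omega\to\infty$ shows that $\mu'^{\mathsf T}(v_{k+1}\times v_{k+2})\ge0$ for all $k$ and $u$.

Concentrating the functions at the nodes, we obtain as limits of these cross products the vectors $(24,6,6)$ and $(-24,6,6)$ and their cyclic shifts. These six vectors span $\mathbb R^3$. The sum of the three of the first kind, plus three times the sum of the three of the second kind, is zero. Hence $\mu'=0$. This is impossible, since the weight determinant changes sign.

The argument also shows that no $\mu'\ne0$ makes all cofactor combinations nonnegative. The problem is therefore neither definite nor elliptic, and yet its eigenfunctions form a Riesz basis of $H_0^1(\Omega)$.

## 6. Conclusion and outlook

Local definiteness controls not only the eigenvalues of a multiparameter problem but also the geometry of its eigenvectors. A Gaussian integral provides an inner product in which the eigenvectors are orthonormal, and its bounds depend only on $\delta$, $\rho$ and $m$. The same integral yields a spectral theorem for uniformly locally definite bounded operators and a Riesz basis theorem for the Sturm–Liouville problems of Theorem 4.8.

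Two points are not settled here. The best exponent in the lower bound for $\sigma_{\min}(U)$ lies between $m/2$ and $m$, and we do not know its value. We also do not know whether Theorem 4.8 holds for merely bounded weights. Lipschitz continuity enters only through Lemma 4.6.

## References

1. R. F. V. Anderson, *The Weyl functional calculus*, J. Funct. Anal. **4** (1969).
2. F. V. Atkinson, *Multiparameter eigenvalue problems, Vol. I*, Academic Press, 1972.
3. P. Binding, *Another positivity result for determinantal operators*, Proc. Roy. Soc. Edinburgh Sect. A **86** (1980).
4. P. Binding, *Left definite multiparameter eigenvalue problems*, Trans. Amer. Math. Soc. **272** (1982), 475–486.
5. P. A. Binding and K. Seddighi, *Elliptic multiparameter eigenvalue problems*, Proc. Edinburgh Math. Soc. **30** (1987).
6. F. Constantinescu, J. Fröhlich, and T. Spencer, *Analyticity of the density of states and replica method for random Schrödinger operators on a lattice*, J. Stat. Phys. **34** (1984).
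7. H. Eisenmann, *A Newton method for solving locally definite multiparameter eigenvalue problems by multiindex*, arXiv:2404.04194.
8. M. Faierman, *Two-parameter eigenvalue problems in ordinary differential equations*, Pitman Research Notes in Mathematics 205, Longman, 1991.
9. E. Graf and A. Townsend, *A contour method for multiparameter eigenvalue problems*, arXiv:2609.24943.
10. A. Källström and B. D. Sleeman, *Multiparameter spectral theory*, Ark. Mat. **15** (1977).
11. T. Kato, *Wave operators and similarity for some non-selfadjoint operators*, Math. Ann. **162** (1966).
12. B. D. Sleeman, *Multiparameter spectral theory in Hilbert space*, Pitman, 1978.
13. H. Volkmer, *On the minimal eigenvalue of a positive definite operator determinant*, Proc. Roy. Soc. Edinburgh Sect. A **103** (1986).
14. H. Volkmer, *Multiparameter eigenvalue problems and expansion theorems*, Lecture Notes in Mathematics 1356, Springer, 1988.
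15. F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B **44** (1981).
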